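# Two-Variable Lifted Inference: A Canonical Form and Decidable Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted variable elimination (LVE) evaluates the partition function of a 2-logvar model in time polynomial in the domain size. It does not tell us when two models have the same partition function for *every* domain size. This paper answers that question. First, we add a normalization operator to LVE and prove that two 2-logvar models with real potentials are equivalent in this sense exactly when their normal forms coincide. Second, we show that equality of weighted model counts for all domain sizes is decidable for two-variable logic with rational weights and predicates of arity at most two. The problem is $\mathsf{C_{=}EXP}$-complete, whereas with three variables it is undecidable. Both results rest on a linear independence theorem. That theorem also shows that homomorphism counts from cliques distinguish all non-isomorphic finite twin-free graphs with positive edge and loop weights and nonzero vertex weights.

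## 1 Introduction

A probabilistic logical model describes one distribution for each domain size. Lifted inference works on this description directly and treats interchangeable objects together [1, 15, 17]. Its central tractable class consists of the models with two logical variables per factor. Van den Broeck [22] proved that inference in these models takes time polynomial in the domain size. Taghipour et al. [20] obtained the same guarantee for *lifted variable elimination* (LVE) by introducing group inversion. Later work added existential quantifiers [23], counting quantifiers [12] and a linear order [21], and showed that three variables can make counting hard [3].

These results concern evaluation at a given domain size. A lifted operator, however, asserts an identity that holds at all sizes, and much less is known about such identities. Are there valid rewritings of 2-logvar models that no known operator explains? Can one check whether a proposed rewriting is valid? The same question arises in combinatorics, where Svatoš et al. [19] enumerate two-variable sentences and use sufficient conditions to discard those with the same counting sequence. To our knowledge, no decision procedure was known. The sequences are sums of terms of both signs and of size up to $2^{\Theta(n^2)}$. In general they grow too fast to satisfy the linear recurrences with polynomial coefficients on which standard identity tests rely [16].

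We settle these questions. Group inversion and joint conversion turn a 2-logvar model into finitely many weighted graphs, and we give an operator that *normalizes* these graphs. Our main result is that the sequences of distinct normalized graphs are linearly independent. LVE with normalization is therefore complete in the sense of a proof system: it derives every valid identity between partition functions of 2-logvar models. Decidability follows, as does the fact that a positive model's graph can be recovered from its partition function, up to merging twins.

Sections 2 and 3 review the representation and LVE. Section 4 defines normalization, and Section 5 extends it to quantifiers, queries and several domains. Section 6 proves completeness and discusses its consequences. Section 7 concludes.

## 2 Representation

We write *logvar* for logical variable and *randvar* for random variable. A *parfactor* $\phi(\mathcal A)\,|\,C$ consists of atoms $\mathcal A$, inequality constraints $C$ and a potential $\phi$. It stands for one factor per grounding that satisfies $C$. A *2-logvar model* is a finite set of parfactors with at most two logvars each. Predicates have finite ranges and arity at most two. Potentials are real and may be zero or negative.

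The domain consists of the constants named in the model and $n$ further objects. The *partition function* $Z_M(n)$ is the sum, over all states of the ground atoms, of the product of all factors. Two models, or two sequences, are *equivalent* if their values agree for all $n\ge1$.

A *cell graph* $H=(w,r)$ has cells $[k]=\{1,\dots,k\}$, a vector $w$ of vertex weights and a symmetric matrix $r$ of edge weights, including a diagonal [24]. Weights are complex unless stated otherwise. Define
$$Z_H(n)=\sum_{\kappa:[n]\to[k]}\ \prod_{a}w_{\kappa(a)}\prod_{a<b}r_{\kappa(a)\kappa(b)} .$$
This is the weighted number of homomorphisms from the clique $K_n$ to $H$. We allow the empty graph $\varnothing$, for which $Z_\varnothing(n)$ is 1 at $n=0$ and 0 elsewhere.

Two cells are *twins* if their rows in $r$ are equal. A graph is *reduced* if it has no twins and no zero vertex weight. It is *positive* if all entries of $r$ are positive reals; its vertex weights may still be complex. Isomorphisms preserve both kinds of weight.

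With $(n)_j=n(n-1)\cdots(n-j+1)$, we put
$$Z_{H,j}(n)=(n)_j\,Z_H(n-j),$$
and $Z_{H,j}(n)=0$ for $n<j$. Vectors are multiplied entrywise, and $r_i$ denotes row $i$ of $r$. For a histogram $m\in\mathbb N^k$ we abbreviate
$$w^m=\prod_i w_i^{m_i},\qquad r^{[m]}=\prod_i r_{ii}^{\binom{m_i}{2}}\prod_{i<i'}r_{ii'}^{m_im_{i'}} .$$

## 3 Lifted Variable Elimination

We recall how LVE treats a 2-logvar model [20]. Fix a state of the randvars that mention no unnamed object.

**Joint conversion** combines the randvars whose only unnamed object is $a$ into one randvar. Its values are the cells. The product of the factors whose only unnamed object is $a$ gives the vertex weights.

**Group inversion** takes the factors that mention two distinct unnamed objects $a,b$ and sums out all randvars $P(a,b)$ and $P(b,a)$ together. The result depends only on the cells of $a$ and $b$, and gives the edge weights.

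**Counting** groups assignments by their histograms:
$$Z_H(n)=\sum_{|m|=n}\binom{n}{m}w^m r^{[m]} .$$

Summing over the states fixed at the start expresses $Z_M$ as a linear combination of sequences $Z_H$. Neither the graphs nor the coefficients depend on $n$.

**Example.** Let $\phi(S(X),F(X,Y),S(Y))\,|\,X\ne Y$ equal 1 on $(true,true,false)$ and 2 elsewhere. A cell is a state of $S(a)$ and $F(a,a)$. The edge weight is $16$ if two cells agree on $S$ and $12$ otherwise. Cells that differ only on $F(a,a)$ are twins. $\Box$

## 4 A New Operator: Normalization

### 4.1 Normalization: Principle

Non-isomorphic graphs can be equivalent. Merging twins and adding their vertex weights preserves $Z_H$, and so does deleting a cell of weight zero. Zero and negative edge weights produce further identities.

**Example.** If $r$ is the adjacency matrix of a simple graph and all vertex weights are 1, then $Z_H(n)$ counts ordered $n$-cliques. The path on six vertices and the 5-cycle with an added isolated vertex are both reduced, and both give $1,6,10,0,0,\dots$ $\Box$

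**Example.** One cell with $w=1$ and $r=-1$ gives
$$(-1)^{\binom n2}=\tfrac{1-\mathrm i}{2}\,\mathrm i^n+\tfrac{1+\mathrm i}{2}(-\mathrm i)^n .$$
The right side comes from two positive one-cell graphs. $\Box$

Normalization removes these sources of ambiguity. Section 6 shows that there are no others.

### 4.2 The Normalization Operator

**In- and output.** The input is a linear combination of sequences $Z_H$ with real edge weights. The output, called its *normal form*, is a formal linear combination of terms $Z_{H,j}$ with $H$ positive and reduced, taken up to isomorphism.

**Operator.**

1. *Split on zeros.* Call $S\subseteq[k]$ compatible if $r_{ii'}\ne0$ for all distinct $i,i'\in S$, and let $A=\{i\in S:r_{ii}=0\}$. Replace $Z_H$ by
$$\sum_{S\text{ compatible}}\ \sum_{U\subseteq S\setminus A}(-1)^{|S\setminus A|-|U|}\Big(\prod_{i\in A}w_i\prod_{i<i'\in A}r_{ii'}\Big)\,Z_{H(A,U),\,|A|}.$$
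Here $H(A,U)$ is the restriction of $H$ to $U$, with vertex weights $w_i\prod_{a\in A}r_{ai}$. It has no zero edge weight.

2. *Remove signs.* The sign of $r^{[m]}$ depends only on $m$ modulo 4. By Fourier inversion it equals $\sum_\xi a_\xi\xi^m$, where $\xi$ ranges over vectors with entries in $\{\pm1,\pm\mathrm i\}$. Replace $Z_{(w,r),j}$ by $\sum_\xi a_\xi Z_{(\xi w,|r|),j}$, with $|r|$ taken entrywise.

3. *Reduce.* In each graph, merge twins and delete cells of weight zero until neither is possible.

4. *Collect.* Add the coefficients of terms with the same $j$ and isomorphic graphs. Drop terms with coefficient zero, and drop $Z_{\varnothing,0}$.

**Theorem 1.** *The normal form is equivalent to the input. If the input graphs have at most $k$ cells, so do the output graphs.*

*Proof.* An assignment of nonzero weight uses a compatible set $S$ of cells, and uses each cell of $A$ exactly once. There are $(n)_{|A|}$ ways to place these cells. Inclusion–exclusion over $U$ forces all other cells of $S$ to be used. This justifies Step 1. Step 2 holds for each histogram separately. Steps 3 and 4 preserve all values at $n\ge1$. No step adds cells. $\Box$

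## 5 Extension for Quantifiers, Queries and Domains

**Quantifiers.** By $\mathrm{FO}^2$ we mean two-variable first-order logic with equality and with predicates of arity at most two. Each predicate has one weight for its true ground atoms and one for its false ones. The *weighted model count* of a sentence is the sum, over its models on $[n]$, of the product of these weights.

Every weighted $\mathrm{FO}^2$ sentence can be converted in polynomial time into a sentence $\forall x\forall y\,\psi$, with $\psi$ quantifier-free, that has the same count for all $n\ge1$ [3, 23]. The conversion adds predicates of arity at most one with weights $\pm1$. Separating $x=y$ from $x\ne y$ gives a 2-logvar model, so normalization applies.

**Example.** The sentence $\forall x\exists y\,R(x,y)$ has $(2^n-1)^n$ models. Its normal form is the single graph with $w=(2,-1)$ and $r=\left(\begin{smallmatrix}4&2\\2&1\end{smallmatrix}\right)$. $\Box$

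**Queries.** The probability of a ground query given ground evidence is a ratio of two partition functions. When the denominators are nonzero, comparing two such ratios amounts to comparing products. These stay in our class, because $Z_HZ_{H'}$ is the sequence of the graph $(w\otimes w',\,r\otimes r')$.

**Several domains.** With $d$ disjoint domains, each cell belongs to one domain. Multiply the vertex weights of domain $I$ by $t_I$, where $t_1,\dots,t_d$ are algebraically independent. The resulting sequence is
$$\sum_{n_1+\dots+n_d=n}\binom{n}{n_1,\dots,n_d}\,t_1^{n_1}\cdots t_d^{n_d}\,Z_M(n_1,\dots,n_d).$$
It determines every value $Z_M(n_1,\dots,n_d)$. Normalization can be carried out with polynomials in the $t_I$ as vertex weights and coefficients. So it suffices to treat one domain.

## 6 Completeness Results

**Definition 1 (Completeness for identities).** A normalization procedure is *complete for identities* on a class of models if any two equivalent models in the class receive the same normal form.

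### 6.1 Main Result: Completeness for Identities

We prove linear independence for edge weights in any torsion-free multiplicative group. The positive reals are one such group.

**Theorem 2.** *Let $\Gamma$ be a torsion-free subgroup of $\mathbb C^\times$. Let $(H_s,j_s)$ be finitely many pairs, where $j_s\ge0$ and $H_s$ is a nonempty reduced graph with edge weights in $\Gamma$. Assume that no two pairs have both the same $j_s$ and isomorphic graphs. If complex numbers $c_s$ satisfy*
$$\sum_s c_s\,Z_{H_s,j_s}(n)=0\quad\text{for all sufficiently large }n,\tag{1}$$
*then all $c_s$ are zero.*

The idea is to read (1) in the $p$-adic integers $\mathbb Z_p$, as in the Skolem–Mahler–Lech theorem [13]. There each edge weight is a root of unity times a number close to 1. The leading effect of the second factor is described by sums over trees. These sums reveal a partition of the cells into sorts, and the identity then holds with the number of objects of each sort prescribed. This lets us divide out part of $\Gamma$ and use induction.

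We need three lemmas, which are proved in the appendix.

**Tree sums.** For a cell graph $(x,B)$ over a commutative ring, let
$$T_v(x,B)=\sum_{F\text{ a tree on }[v]}\ \sum_{\kappa}\ \prod_{a\in[v]}x_{\kappa(a)}\prod_{ab\in E(F)}B_{\kappa(a)\kappa(b)},$$
where $\kappa$ ranges over maps from $[v]$ to the cells. Thus $T_1=\sum_i x_i$. Merging twins preserves every $T_v$.

**Lemma 1.** *For every $k$ there are $J\ge1$ and $p_0$ such that the following holds over $\mathbb F_p$ for all primes $p>p_0$. Let $(y,B)$ have $d\le k$ cells, with all entries of $y$ nonzero and all entries of the matrix–vector product $By$ distinct. Then every graph with at most $d$ cells and the same $T_1,\dots,T_J$ is isomorphic to $(y,B)$.*

**Lemma 2.** *Let $J\ge1$, let $p>J+2$ be prime, and let $0\ne h\in p\mathbb Z_p$. Let $G_\alpha=(x_\alpha,\mathbf 1+h\beta_\alpha)$ be finitely many graphs, where $x_\alpha,\beta_\alpha$ are over $\mathbb Z_p$ and $\mathbf 1$ is the all-ones matrix. Suppose that $\sum_\alpha a_\alpha Z_{G_\alpha,j_\alpha}(n)=0$ for all large $n$, with $a_\alpha\in\mathbb Z_p$ and $0\le j_\alpha<p$. Then for every $j$ and every $t\in\mathbb F_p^J$ with $t_1\ne0$,*
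$$\sum_{\substack{\alpha:\ j_\alpha=j,\\ T_v(x_\alpha,\beta_\alpha)\equiv t_v\text{ for all }v\le J}}a_\alpha\equiv0\pmod p .$$

**Sorted graphs.** For $H=(w,r)$, define a linear functional on polynomials in $X_1,\dots,X_k$ by $\ell_H(X^m)=w^mr^{[m]}$. Then $Z_H(n)=\ell_H((X_1+\dots+X_k)^n)$. Put $H^m=(w\prod_ir_i^{m_i},\,r)$. Checking monomials gives
$$\ell_H(X^mg)=\ell_H(X^m)\,\ell_{H^m}(g)\qquad\text{for every polynomial }g.\tag{2}$$

A *sorting* is a surjection $\pi:[k]\to[d]$. Isomorphisms of sorted graphs must preserve the sort of each cell. Let $\pi x$ be the vector with entries $\sum_{\pi(i)=I}x_i$ for $I\in[d]$. For polynomials $f$ in $Y_1,\dots,Y_d$, define
$$\lambda_{H,\pi}(f)=\ell_H(f(\pi X)).$$

**Lemma 3.** *Suppose Theorem 2 holds for a group $\Gamma'$. Let $q$ be a symmetric $d\times d$ matrix with nonzero entries. Consider sorted reduced graphs $(H,\pi)$ with $r_{ii'}/q_{\pi(i)\pi(i')}\in\Gamma'$ for all $i,i'$. The functionals $\lambda_{H,\pi}$ of pairwise non-isomorphic such graphs are linearly independent.*

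We also use Cassels' embedding theorem [8]: if $K$ is a finitely generated extension of $\mathbb Q$ and $C\subset K^\times$ is finite, then for infinitely many primes $p$ some embedding $K\to\mathbb Q_p$ maps $C$ into $\mathbb Z_p^\times$.

*Proof of Theorem 2.* Suppose (1) has at least one term and all $c_s\ne0$. Write $H_s=(w^{(s)},r^{(s)})$, and let $k$ bound the numbers of cells. We may assume that the edge weights generate $\Gamma$. Then $\Gamma$ is free abelian of finite rank, and we use induction on this rank.

In rank zero, each $H_s$ has one cell and edge weight 1. The terms of (1) are then sequences $(n)_jw^{n-j}$ for distinct pairs $(w,j)$ with $w\neq0$. These are linearly independent on every tail of $\mathbb N$. So assume the rank is positive.

*Step 1 (choose a prime).* A *pattern* consists of a number $d\le k$ and a nonempty set $\Pi$ of pairs $(s,\pi)$, where $\pi$ sorts $H_s$ into $d$ sorts. There are finitely many patterns. Let $\Gamma_\Pi\le\Gamma$ be generated by the ratios
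$$r^{(s)}_{ab}\big/r^{(s')}_{a'b'}\qquad\text{with }(s,\pi),(s',\pi')\in\Pi,\quad(\pi(a),\pi(b))=(\pi'(a'),\pi'(b')).$$

Suppose $\Gamma_\Pi$ has infinite index. It then has smaller rank, so Theorem 2 holds for it. Lemma 3 applies, with $q_{II'}=q_{I'I}$ any edge weight that occurs in $\Pi$ between sorts $I$ and $I'$. Consider the finite list
$$(H_s^m,\pi),\qquad(s,\pi)\in\Pi,\quad|m|\le k^2+1.\tag{3}$$
Take one sorted graph from each isomorphism class in this list. Their functionals are independent, so the matrix of their values on monomials has a nonzero maximal minor. Fix one such minor for each pattern of infinite index.

Let $C$ consist of these minors, the $c_s$, all vertex and edge weights, and a square root of each diagonal edge weight. Take $J$ and $p_0$ from Lemma 1. By Cassels' theorem, embed $\mathbb Q(C)$ in $\mathbb Q_p$ so that $C$ consists of units. Choose $p$ larger than $p_0$, $J+2$, $k$, every $j_s$, and every finite index $[\Gamma:\Gamma_\Pi]$.

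*Step 2 (remove roots of unity).* For a unit $u$, let $\omega(u)$ be the $(p-1)$-th root of unity congruent to $u$ modulo $p$. Let $h$ be the largest power of $p$ that divides $u/\omega(u)-1$ for all $u\in\Gamma$. It exists because $\Gamma$ has an element of infinite order. Write $u=\omega(u)(1+h\,b(u))$. Then
$$\varphi(u)=b(u)\bmod p$$
is a nonzero homomorphism from $\Gamma$ to the additive group $\mathbb F_p$. Apply these maps entrywise to get $\beta_s=b(r^{(s)})$ and $B_s=\varphi(r^{(s)})$.

The function $m\mapsto\omega(r^{(s)})^{[m]}$ has period $p-1$ in every coordinate, since the diagonal weights are squares of units. Fourier inversion over $\mathbb Z_p$ writes it as $\sum_\zeta\gamma_{s,\zeta}\zeta^m$. Here $\gamma_{s,\zeta}\in\mathbb Z_p$, and $\zeta$ ranges over vectors of $(p-1)$-th roots of unity. Consequently
$$Z_{H_s,j_s}=\sum_\zeta\gamma_{s,\zeta}\,Z_{(\zeta w^{(s)},\,\mathbf 1+h\beta_s),\,j_s},\tag{4}$$
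and for every polynomial $g$ over $\mathbb Z_p$,
$$\ell_{H_s}(g)\equiv\sum_\zeta\gamma_{s,\zeta}\,g(\zeta w^{(s)})\pmod p.\tag{5}$$
Substituting (4) into (1) gives a relation to which Lemma 2 applies.

*Step 3 (find the sorts).* Fix a value $j$ that occurs in (1), and from now on consider only indices $s$ with $j_s=j$. Among them choose one, say $s=1$, for which $B_s$ has the largest number $d$ of distinct rows. Merging the twins of $B_1$ gives a $d\times d$ matrix $B$ with distinct rows, and a sorting $\pi_1$ of $H_1$.

Let $\Pi$ consist of all pairs $(s,\pi)$, with $\pi$ a sorting into $d$ sorts, such that
$$(B_s)_{ii'}=B_{\pi(i)\pi(i')}\quad\text{for all }i,i'.$$
It contains $(1,\pi_1)$. The surjection $\varphi:\Gamma\to\mathbb F_p$ vanishes on $\Gamma_\Pi$, so a finite index $[\Gamma:\Gamma_\Pi]$ would be divisible by $p$. By the choice of $p$, the index is infinite.

*Step 4 (refine the identity).* Over $\mathbb F_p$, define
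$$D(Y)=\Big(\sum_IY_I\Big)\prod_IY_I\prod_{I<I'}\big((BY)_I-(BY)_{I'}\big).$$
This is a product of at most $k^2+1$ nonzero linear forms.

Let $y\in\mathbb F_p^d$ satisfy $D(y)\ne0$, and let $x=\zeta w^{(s)}\bmod p$. After merging twins, $(x,B_s)$ has at most $d$ cells. By Lemma 1, it has the same $T_1,\dots,T_J$ as $(y,B)$ exactly when $\pi x=y$ for some $\pi$ with $(s,\pi)\in\Pi$. This $\pi$ is unique, because $(B_sx)_i=(By)_{\pi(i)}$ and the entries of $By$ are distinct. Since $T_1(y,B)\ne0$, Lemma 2 gives
$$\sum_{(s,\pi)\in\Pi}\ \sum_{\zeta:\ \pi(\zeta w^{(s)})\equiv y}c_s\gamma_{s,\zeta}\equiv0\pmod p.$$

Multiply by $D(y)f(y)$, where $f$ is any monomial, and sum over all $y\in\mathbb F_p^d$. Points with $D(y)=0$ contribute nothing. By (5),
$$\sum_{(s,\pi)\in\Pi}c_s\,\lambda_{H_s,\pi}(Df)\equiv0\pmod p .$$
Write $D(\pi X)=\sum_mD_{\pi,m}X^m$ and $e_{s,\pi,m}=c_sD_{\pi,m}\ell_{H_s}(X^m)\in\mathbb F_p$. By (2),
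$$\sum_{s,\pi,m}e_{s,\pi,m}\,\lambda_{H_s^m,\pi}\equiv0\pmod p .$$
All these sorted graphs belong to the list (3), whose minor is a unit. Hence *the coefficients $e_{s,\pi,m}$ sum to zero on each isomorphism class of sorted graphs $(H_s^m,\pi)$.*

*Step 5 (rule out this cancellation).* Write $H_1=(w,r)$. Let $V$ be the $\mathbb F_p$-vector space with one basis element $[x]$ for each vector $x$ of $p$-adic units indexed by the cells of $H_1$. Let $X_i$ act on $V$ by
$$X_i[x]=x_i\,[r_ix],$$
with the scalar $x_i$ reduced modulo $p$. These operators commute because $r$ is symmetric. They satisfy $X^m[x]=x^mr^{[m]}\,[x\prod_ir_i^{m_i}]$.

For a sorted graph $(H,\pi)$, let $\langle H,\pi\rangle\in V$ have as its coefficient of $[x]$ the number of isomorphisms from $((x,r),\pi_1)$ to $(H,\pi)$. This vector depends only on the isomorphism class of $(H,\pi)$. Put
$$\mu=\sum_{(s,\pi)\in\Pi}c_s\langle H_s,\pi\rangle .$$
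A bijection of cells that preserves sorts and edge weights only renames the variables $X_i$. Therefore Step 4 gives
$$D(\pi_1X)\,\mu=\sum_{s,\pi,m}e_{s,\pi,m}\,\langle H_s^m,\pi\rangle=0 .$$

Only $s=1$ contributes to the coefficient of $[w]$ in $\mu$, because the graphs $H_s$ under consideration are non-isomorphic. Each automorphism of $H_1$ carries $\pi_1$ to exactly one sorting, which again lies in $\Pi$. So the coefficient is $c_1|\mathrm{Aut}(H_1)|$. It is nonzero since $p>k$. Thus $\mu\ne0$.

It remains to show that $D(\pi_1X)$ is injective on $V$. Each of its factors has the form $L=\sum_ia_iX_i$ with some $a_i\ne0$. The rows $r_i$ are distinct and generate a free abelian group $\Lambda$. Give $\Lambda$ a translation-invariant total order, which also orders each coset $\Lambda x$. The operator $L$ preserves the span of each coset. Given a nonzero vector in such a span, take the largest $x$ in its support and the largest $r_i$ with $a_i\ne0$. The basis element $[r_ix]$ arises exactly once in the image, with nonzero coefficient. So every factor $L$ is injective, which contradicts $D(\pi_1X)\mu=0$. $\Box$

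**Theorem 3.** *LVE with normalization is complete for identities on 2-logvar models with real potentials, and on $\mathrm{FO}^2$ sentences with real weights. More generally, two inputs to normalization are equivalent if and only if they have the same normal form.*

*Proof.* One direction is Theorem 1. For the other, subtract the normal forms. Terms with an empty graph vanish for large $n$, so by Theorem 2 the terms with nonempty graphs cancel. The remaining terms $Z_{\varnothing,j}$, with $j\ge1$, are nonzero exactly at $n=j$. They must cancel as well. $\Box$

### 6.2 Importance of the Result

Theorem 3 turns a statement about infinitely many domain sizes into a finite computation. Let $\mathsf{C_{=}EXP}$ be the class of problems whose yes-instances are those on which two nondeterministic exponential-time machines have equally many accepting runs. It is contained in $\mathsf{EXPSPACE}$.

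**Theorem 4.** *Equivalence is decidable for 2-logvar models with rational potentials. For $\mathrm{FO}^2$ sentences with rational weights it is $\mathsf{C_{=}EXP}$-complete, and it remains hard when all weights are 1.*

The proof is in the appendix. The number of variables cannot be raised. An unweighted sentence is equivalent to a contradiction exactly when it has no finite model, and this is undecidable with three variables and predicates of arity at most two [5].

The theorems also show how much of a model its partition function retains. A model with strictly positive potentials, no constants and no nullary predicates yields a single positive graph.

**Corollary 1.**

1. *Two nonempty positive reduced graphs whose sequences agree for all large $n$ are isomorphic.*
2. *Let $H$ be positive and reduced, with $k\ge1$ cells. For every 2-logvar model equivalent to $Z_H$, LVE produces a graph with at least $k$ cells.*
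3. *There is a computable function $N$ such that two real cell graphs with at most $k$ cells are equivalent whenever their sequences agree for $1\le n\le N(k)$.*

*Proof.* Part 1 follows from Theorem 2, and part 2 from Theorems 1 and 3. For part 3, the differences $Z_H(n)-Z_{H'}(n)$ are polynomials in the weights, so a suitable bound exists by Hilbert's basis theorem. Normalization branches only on signs and equalities of polynomials in the weights. Hence "agreement up to $N$ implies equal normal forms" can be written effectively as a first-order sentence over the reals. Tarski's decision procedure finds the least $N$ for which it holds. $\Box$

Svatoš et al. [19] use isomorphism of cell graphs as a sufficient test for equivalence. Part 1 shows that it is also necessary for positive reduced graphs. Part 2 limits what any new rewriting between 2-logvar models can achieve: for such a graph, it cannot shrink the range of the counted randvar.

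The closest earlier results come from graph homomorphisms. Lovász [14] showed that a twin-free weighted graph is determined by its homomorphism counts from *all* graphs, and Cai and Govorov [7] extended this to weights in any field of characteristic zero. Part 1 says that among positive graphs the cliques suffice. In particular, clique densities distinguish stochastic block models with finitely many blocks and positive connection probabilities, up to merging twin blocks. Some restriction is needed: Shapira and Tyomkyn [18] showed that clique densities do not determine even a constant graphon among all graphons.

For simple graphs, where the sequence ends after finitely many terms, Böker et al. [4] showed that equality of clique counts is $\mathsf{C_{=}P}$-complete. Lemma 1 is related to the fact that homomorphism counts from trees capture colour refinement [9, 10]. It uses only the sum over all trees of each size.

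## 7 Conclusion

Every identity between partition functions of 2-logvar models follows from the LVE operators and the four steps of normalization. This gives a canonical form, and a decision procedure for equivalence when the weights are rational. Our proof does not cover counting quantifiers, cardinality constraints or a linear order, and we give no explicit bound on $N(k)$. Deciding equivalence for these larger liftable classes is a natural next problem.

# Appendix

We prove Lemmas 1, 2 and 3, and then Theorem 4.

## A Proof of Lemma 1

We use Ax's theorem [2]: if $b_1,\dots,b_g\in z\mathbb C[[z]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(z,b_1,\dots,b_g,e^{b_1},\dots,e^{b_g})$ has transcendence degree at least $g$ over $\mathbb C(z)$.

**Over $\mathbb C$.** Suppose $(y,B)$ satisfies the hypotheses, and $(y',B')$ has at most $d$ cells and the same $T_v$ for all $v$. Define $u_i\in z\mathbb C[[z]]$ recursively by
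$$u_i=z\sum_{l}B_{il}\,y_l\,e^{u_l},\tag{6}$$
and define $u'_i$ in the same way from $(y',B')$. A rooted tree is a root together with a set of rooted subtrees. So $zy_ie^{u_i}$ is the exponential generating function of weighted rooted trees whose root has cell $i$. It follows that
$$\sum_iy_ie^{u_i}=\sum_{v\ge1}T_v\frac{z^{v-1}}{(v-1)!}=\sum_iy'_ie^{u'_i}.\tag{7}$$

Let $b_1,\dots,b_g$ be a $\mathbb Z$-basis of the group generated by all $u_i$ and $u_i'$. Every $e^{u_i}$ and $e^{u'_i}$ is a Laurent monomial in $e^{b_1},\dots,e^{b_g}$. By (6), every $b_l$ then lies in $\mathbb C(z,e^{b_1},\dots,e^{b_g})$. Ax's theorem shows that $e^{b_1},\dots,e^{b_g}$ are algebraically independent. Hence the distinct series among the $e^{u_i}$ and $e^{u'_i}$ are linearly independent.

The $d$ series $u_i=(By)_iz+\cdots$ are distinct, and all $y_i\ne0$. So (7) forces $(y',B')$ to have exactly $d$ cells, which can be numbered so that $u'=u$ and $y'=y$. Now (6) gives $\sum_l(B_{il}-B'_{il})y_le^{u_l}=0$, and therefore $B'=B$.

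**Over $\mathbb F_p$.** Treat all weights of both graphs as indeterminates. By Hilbert's basis theorem, the differences of the $T_v$ generate the same ideal as those with $v\le J$, for some $J$. One $J$ serves for all sizes up to $k$. With this $J$, the assertion is a first-order sentence in the language of fields that holds in $\mathbb C$. By the Lefschetz principle it holds in algebraically closed fields of all sufficiently large characteristics. Being universal, it holds in their subfields. $\Box$

## B Proof of Lemma 2

Write $Z_\alpha=Z_{G_\alpha}$ and $\sigma_\alpha=T_1(x_\alpha,\beta_\alpha)$. We omit $\alpha$ when it is fixed. Absolute values are $p$-adic, with $|p|=1/p$. Multiplying out the edge weights gives the Mayer expansion
$$Z(n)=\sum_{F\text{ a simple graph on }[n]}h^{|E(F)|}\hom(F),\qquad\hom(F)=\sum_\kappa\prod_ax_{\kappa(a)}\prod_{ab\in E(F)}\beta_{\kappa(a)\kappa(b)} .$$
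The function $\hom$ is multiplicative over components, and an isolated vertex contributes $\sigma$. In particular $Z(n)\equiv\sigma^n\pmod p$.

**Removing non-units.** If $p\mid\sigma$, every edge and every isolated vertex contributes a factor $p$, so $|Z(n)|\le p^{-n/2}$. If $\sigma$ is a unit, grouping graphs by their non-isolated vertices gives
$$Z(n)=\sigma^n\sum_{v\ge0}\binom nv b_v,\qquad|b_v|\le p^{-v/2},$$
with $b_v$ independent of $n$. In this case $Z(n+(p-1)p^M)\to Z(n)$ as $M\to\infty$.

Replace $n$ by $n+(p-1)p^M$ in the given relation and take the limit. The terms with $p\mid\sigma_\alpha$ disappear, and the others return to their values at $n$. We may thus assume that all $\sigma_\alpha$ are units.

**A ring of series.** Let $\rho=p^{-1/(J+1)}$. Let $\mathcal R$ be the ring of series $f=\sum_if_i\tau^i$ over $\mathbb Q_p$ with $|f_i|\rho^i\to0$. It is complete under the multiplicative norm $\|f\|=\max_i|f_i|\rho^i$, which extends to its fraction field $\mathcal K$. Put
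$$\varepsilon=|h|/\rho\le\rho^J,\qquad\delta=\max_{v\ge1}\rho^v/|v!| .$$
Since $|v!|\ge p^{-v/(p-1)}$ and $p-1>J+1$, we have $\delta<1$ and $\rho^v/|v!|\to0$. For each integer $i$ and each nonzero $f\in\mathcal K$,
$$\left\|\frac{f(\tau+ih)}{f(\tau)}-1\right\|\le\varepsilon.\tag{8}$$
For $f\in\mathcal R$ this follows by expanding the powers of $\tau+ih$, and the property passes to quotients.

**Ratios of consecutive terms.** The connected graphs on $[v]$ contribute $h^{v-1}C_v$ to $Z(v)$, where $C_v\in\mathbb Z_p$, $C_v\equiv T_v\pmod h$ and $C_1=\sigma$. Splitting off the component of the last vertex gives
$$Z(n+1)=\sum_{v=0}^n\binom nvh^vC_{v+1}\,Z(n-v).\tag{9}$$
On the ball $\|R-\sigma\|\le\delta$ in $\mathcal R$, define
$$\Phi(R)=\sum_{v\ge0}\frac{C_{v+1}}{v!}\prod_{i=1}^v\frac{\tau-(i-1)h}{R(\tau-ih)} .$$
Elements of the ball are invertible and have norm 1, and translation by $ih$ is an isometry. The term with index $v$ has norm at most $\rho^v/|v!|$, and the same number bounds its Lipschitz constant. So $\Phi$ maps the ball to itself and contracts distances by the factor $\delta$. Let $R$ be its fixed point.

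At $\tau=hn$, the terms with $v>n$ vanish. Induction on $n$, using (9), now gives
$$Z(n+1)=R(hn)\,Z(n)\qquad(n\ge0).\tag{10}$$

**Close ratios have congruent tree sums.** Write $\alpha\sim\alpha'$ if $\|R_\alpha-R_{\alpha'}\|\le\varepsilon$. This is an equivalence relation. From $R=\Phi(R)$ and (8),
$$\Big\|R-\sum_{v\ge0}\frac{T_{v+1}}{v!}\Big(\frac\tau R\Big)^v\Big\|\le\varepsilon .$$
Suppose $\alpha\sim\alpha'$. Let $\Delta_v$ be the difference of their tree sums $T_v$, and let $\theta=\tau/R_\alpha$. Replacing $R_{\alpha'}$ by $R_\alpha$ in the last display causes an error of at most $\varepsilon$, so
$$\Big\|\sum_{v\ge0}\frac{\Delta_{v+1}}{v!}\,\theta^v\Big\|\le\varepsilon .$$
Since $\|\theta^v-(\tau/\sigma_\alpha)^v\|\le\delta\rho^v$, the left side equals $\max_v|\Delta_{v+1}/v!|\,\rho^v$. Thus $|\Delta_{v+1}|\le\rho^{J-v}<1$ for $v<J$. So $T_1,\dots,T_J$ are constant modulo $p$ on each class of $\sim$.

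**Separating the classes.** We adapt the usual proof that dissimilar hypergeometric terms are independent [16]. By Strassmann's theorem, a nonzero element of $\mathcal R$ has finitely many zeros in $h\mathbb Z_p$. Identify sequences over $\mathbb Q_p$ that agree for large $n$. They then form a vector space over $\mathcal K$, in which $f$ acts as multiplication by $f(hn)$. By (10), $Z_{G_\alpha,j_\alpha}\in\mathcal KZ_\alpha$.

For each class of $\sim$, consider the span of its sequences $Z_\alpha$, and choose a basis among them. We claim that the union of these bases is independent. Otherwise take a shortest relation $\sum_\alpha f_\alpha Z_\alpha=0$, with nonzero coefficients and with $f_{\alpha_0}=1$ for some $\alpha_0$. Shift $n$ by one and subtract $R_{\alpha_0}$ times the relation. This gives
$$\sum_{\alpha\ne\alpha_0}\big(f_\alpha(\tau+h)R_\alpha-f_\alpha R_{\alpha_0}\big)Z_\alpha=0 .$$
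By minimality, $R_{\alpha_0}/R_\alpha=f_\alpha(\tau+h)/f_\alpha$ for every $\alpha$ in the relation. By (8), all these $\alpha$ lie in one class. This contradicts the choice of a basis in that class.

The given relation therefore holds on each class separately. Add up the classes with tree sums $t$ and reduce modulo $p$. With $A_j$ denoting the sum in the statement of the lemma, we obtain
$$t_1^n\sum_jA_j\,t_1^{-j}\,(n)_j\equiv0\pmod p\qquad\text{for all large }n.$$
The sum is a polynomial in $n$ of degree less than $p$ that vanishes on $\mathbb F_p$. The polynomials $(n)_j$ are monic of distinct degrees, so every $A_j\equiv0$. $\Box$

## C Proof of Lemma 3

Suppose $\sum_\alpha a_\alpha\lambda_{H_\alpha,\pi_\alpha}=0$. In each graph, divide $r_{ii'}$ by $q_{\pi(i)\pi(i')}$, and call the result $H'_\alpha$. For $\mathbf n\in\mathbb N^d$,
$$\lambda_{H_\alpha,\pi_\alpha}(Y^{\mathbf n})=q^{[\mathbf n]}\,\lambda_{H'_\alpha,\pi_\alpha}(Y^{\mathbf n}).$$
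The factor $q^{[\mathbf n]}$ is nonzero and does not depend on $\alpha$, so the relation also holds for the $H'_\alpha$. Evaluating it at $(t_1Y_1+\dots+t_dY_d)^n$ gives
$$\sum_\alpha a_\alpha Z_{H'_\alpha(t)}(n)=0,$$
where $H'_\alpha(t)$ has vertex weights $t_{\pi_\alpha(i)}w_i$.

A class of twins in $H'_\alpha$ has at most one cell of each sort, since twins of the same sort would be twins in $H_\alpha$. Its total weight is thus a nonzero linear form in $t$ that records the sorts and weights of its cells. Choose $t$ so that these finitely many forms take nonzero values, and different forms take different values.

Merging twins now gives nonempty reduced graphs with edge weights in $\Gamma'$. An isomorphism between two of them matches classes with equal linear forms. It therefore lifts to an isomorphism of the original sorted graphs. So the merged graphs are pairwise non-isomorphic, and Theorem 2 for $\Gamma'$ gives $a_\alpha=0$ for all $\alpha$. $\Box$

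## D Proof of Theorem 4

For rational input, LVE and normalization use exact arithmetic in $\mathbb Q(\mathrm i)$. Decidability follows from Theorem 3.

**Upper bound.** The difference of the counts of two $\mathrm{FO}^2$ sentences is a linear combination of exponentially many cell graphs of exponential size, computable in exponential time. Apply Steps 1–3 of normalization, writing each Fourier coefficient as a sum over histograms modulo 4, and omit $Z_{\varnothing,0}$.

The resulting terms $a_uZ_{H_u,j_u}$ are indexed by strings $u$ of exponential length. Each term is computable from $u$ in exponential time. After multiplication by a common denominator of exponential bit length, the $a_u$ are Gaussian integers. Let $\mathrm{iso}(H,H')$ be the number of isomorphisms from $H$ to $H'$. The normal form is zero exactly when
$$\sum_u\Big|\sum_{u':\,j_{u'}=j_u}a_{u'}\,\mathrm{iso}(H_u,H_{u'})\Big|^2=0 .$$
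Expand the square and the isomorphism counts, and take real parts. This gives a sum, over strings of exponential length, of integers computable in exponential time. Its positive and negative parts are the numbers of accepting runs of two nondeterministic exponential-time machines.

**Lower bound.** We use the standard encoding of computations by tilings [5, 11]. Given two such machines and an input, choose a polynomially bounded $b$ so that the accepting runs of each machine correspond bijectively to the tilings of a $2^b\times2^b$ square with the appropriate tiles and boundary conditions.

Use $2b$ unary predicates for the address of an object, and one unary predicate for each tile. An $\mathrm{FO}^2$ sentence of polynomial size states that:

- distinct objects have distinct addresses;
- the address $(0,0)$ occurs, as do the horizontal and vertical successors, within the square, of every address that occurs;
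- each object carries exactly one tile, and the adjacency and boundary conditions hold.

The sentence has models only for $n=4^b$, where their number is $n!$ times the number of accepting runs. So the two sentences are equivalent exactly when the two machines have equally many accepting runs. $\Box$
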